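\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\nuc}[1]{\left\|#1\right\|_{\mathrm{nuc}}}
\newcommand{\op}[1]{\left\|#1\right\|_{\mathrm{op}}}
\newcommand{\that}{\widehat{\theta}_n}
\newcommand{\ROOT}{\textsf{ROOT-SGD}}

\title{\ROOT: Sharp Nonasymptotics from a Single Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Mou, Wainwright and Jordan proved that, on smooth and strongly convex problems, the last iterate of multi-epoch \ROOT{} attains the optimal statistical risk with leading constant one. We give a short, self-contained proof of this theorem, for the same algorithm and the same tuning parameters. One induction supplies all the moment bounds, and one linear recursion controls the correlation responsible for the higher-order term. The resulting statement is somewhat stronger: it is two-sided, holds for the whole second-moment matrix of the gradient, has no logarithmic factors, and needs three moments of the noise instead of four. Bounds on the estimation error and the objective gap follow in a few lines, as does asymptotic efficiency.
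\end{abstract}

\section{Introduction}\label{sec:intro}

Given i.i.d.\ copies $\xi_1,\xi_2,\dots$ of a random element $\xi$ and a loss $f(\theta;\xi)$ that is differentiable in $\theta$, we wish to solve
\[
\min_{\theta\in\R^d}F(\theta),\qquad F(\theta):=\E f(\theta;\xi),
\]
in one pass over the data. Write $\theta^*$ for the minimizer, and set
\[
H^*:=\nabla^2F(\theta^*),\qquad
\Sigma^*:=\E\big[\nabla f(\theta^*;\xi)\nabla f(\theta^*;\xi)^\top\big],\qquad
\sigma_*^2:=\Tr\Sigma^* .
\]
The benchmark is the empirical risk minimizer on $n$ samples, at which the gradient of $F$ is asymptotically $\mathcal N(0,\Sigma^*/n)$. The target for the squared gradient norm is therefore $\sigma_*^2/n$. Two approaches reach this target online.

\begin{enumerate}[label=(\arabic*)]
\item Averaged stochastic gradient descent~\cite{PJ} has the optimal leading term, with remainders of order $n^{-7/6}$ in~\cite{BM} and $n^{-5/4}$ in~\cite{GP}.
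\item The \ROOT{} algorithm of Li, Mou, Wainwright and Jordan~\cite{LMWJ} averages gradients instead of iterates. Their main theorem brings the remainder down to $n^{-3/2}$, up to a logarithm.
\end{enumerate}

\paragraph{A question:}
The algorithm takes two lines to write down, but the proof of its sharp bound passes through a preliminary convergence theorem, a single-epoch proposition and ten lemmas. How much of this is needed? We show that two observations suffice.

\begin{enumerate}[label=(\arabic*)]
\item Once the search direction is multiplied by the iteration count, both it and the noise driving it obey $L^p$ bounds that \emph{do not depend on time}. The two bounds reproduce each other at every step, so a single induction proves them for all $p\in[2,4]$.
\item The cross-covariance between the rescaled direction and the accumulated noise at $\theta^*$ satisfies a \emph{contracting linear recursion} with bounded input, and hence stays bounded.
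\end{enumerate}

Section~\ref{sec:alg} recalls the algorithm and derives the identities we use. Section~\ref{sec:main} states the results and Section~\ref{sec:future} lists two questions. The appendices discuss earlier work and contain the proofs.

\paragraph{Notations.}
We write $|x|$ for the Euclidean norm and $\|X\|_p:=(\E|X|^p)^{1/p}$. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $\lesssim$ hides a universal constant. The nuclear norm $\nuc{\cdot}$ is the sum of the singular values. We use the standard facts
\[
\nuc{\E[XY^\top]}\le\E\big[|X|\,|Y|\big],\qquad
|\Tr(AK)|\le\nuc{AK}\le\op{A}\nuc{K}.
\]
Numbered results of~\cite{LMWJ} refer to the version whose Theorem~2 is the improved nonasymptotic bound for the multi-epoch algorithm.

\section{The \ROOT{} algorithm}\label{sec:alg}

\subsection{Gradient estimator, burn-in and restarts}

An \emph{epoch} with step-size $\eta$ and burn-in time $T_0$ starts from $\theta_{-1}=\theta_0$ and $v_0=0$. For $t\ge1$ it computes
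\begin{equation}\label{eq:alg}
v_t=\nabla f(\theta_{t-1};\xi_t)+\frac{t-1}{t}\big(v_{t-1}-\nabla f(\theta_{t-2};\xi_t)\big),
\qquad
\theta_t=\theta_{t-1}-\eta_tv_t,
\end{equation}
where $\eta_t:=\eta\,\mathbf 1[t\ge T_0]$. The multi-epoch algorithm starts at a point $\theta_{\rm init}$. It runs $B$ epochs of length $T^\flat$ and then a final epoch of length $T:=n-BT^\flat\ge1$. Each epoch uses fresh samples and begins where the previous one ended. The output $\that$ is the last iterate.

\subsection{Two-time-scale structure}\label{sec:structure}

Fix one epoch and let $\cF_t:=\sigma(\theta_0,\xi_1,\dots,\xi_t)$. Put
\[
g_t:=\nabla F(\theta_t),\qquad
\eps_t(\theta):=\nabla f(\theta;\xi_t)-\nabla F(\theta),\qquad
\eps_t^*:=\eps_t(\theta^*).
\]
As in~\cite{LMWJ}, stochastic gradients are unbiased, so that $\E\eps_t(\theta)=0$. Define the martingale differences and martingales
\[
D_t:=t\,\eps_t(\theta_{t-1})-(t-1)\,\eps_t(\theta_{t-2}),\qquad
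\zeta_t:=D_t-\eps_t^*,\qquad
M_t:=\sum_{k=1}^tD_k,\qquad
S_t:=\sum_{k=1}^t\eps_k^* .
\]
Let $V_t:=tv_t$. By~\eqref{eq:alg} we have $V_t-V_{t-1}=tg_{t-1}-(t-1)g_{t-2}+D_t$. Summing gives the first formula below, and the second defines the same quantity after the gradient step:
\begin{equation}\label{eq:VW}
V_t=tg_{t-1}+M_t,\qquad W_t:=tg_t+M_t .
\end{equation}
Let $H_t$ be the average of $\nabla^2F$ along the segment from $\theta_{t-1}$ to $\theta_t$. Then $t(g_t-g_{t-1})=-\eta_tH_tV_t$, and therefore
\begin{equation}\label{eq:dyn}
V_t=W_{t-1}+g_{t-1}+D_t,\qquad W_t=(I-\eta_tH_t)V_t .
\end{equation}
Thus $tg_t=W_t-M_t$ is the difference of a fast process, contracted at every step after burn-in, and a slow martingale.

\section{Main results}\label{sec:main}

\subsection{Nonasymptotic bounds}

\begin{assumption}[Strong convexity and smoothness]\label{as:F}
The function $F$ is twice continuously differentiable, and $\mu I\preceq\nabla^2F\preceq LI$ for some $0<\mu\le L$.
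\end{assumption}

\begin{assumption}[Noise of order $p$]\label{as:noise}
We have $0<\sigma_p:=\|\eps_1^*\|_p<\infty$, and
$\|\eps_1(\theta)-\eps_1(\theta')\|_p\le\ell\,|\theta-\theta'|$ for all $\theta,\theta'$.
\end{assumption}

\begin{assumption}[Lipschitz Hessian at the optimum]\label{as:H}
For all $\theta$, $\op{\nabla^2F(\theta)-H^*}\le L_H|\theta-\theta^*|$.
\end{assumption}

Assumption~\ref{as:noise} for one value of $p$ implies it for smaller values with the same $\ell$. Also $\sigma_*=\sigma_2\le\sigma_3\le\sigma_4$. The parameters of the algorithm are
\begin{equation}\label{eq:par}
0<\eta\le\frac1L\wedge\frac{\mu}{64\ell^2},\quad
T_0=\Big\lceil\frac{24}{\eta\mu}\Big\rceil,\quad
T^\flat=\Big\lceil\frac{7340}{\eta\mu}\Big\rceil,\quad
B=\Big\lceil\frac12\log\frac{e\,|\nabla F(\theta_{\rm init})|^2}{\eta\mu\sigma_*^2}\Big\rceil\vee0 .
\end{equation}
These are the choices of~\cite{LMWJ}, rounded to nonnegative integers, except that we allow $1/L$ in place of $1/(56L)$.

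\begin{theorem}[Sharp bound, multi-epoch \ROOT]\label{thm:main}
Let Assumption~\ref{as:F} hold and choose the parameters by~\eqref{eq:par}. For $T=n-BT^\flat\ge1$, put
\[
\delta:=\frac{\ell^2\eta}{\mu}+\frac1{\eta\mu T}.
\]
\begin{enumerate}[label=(\alph*)]
\item Under Assumption~\ref{as:noise} with $p=2$, the noise sum $S_T$ of the final epoch satisfies
\[
\E\Big|\nabla F(\that)+\frac{S_T}{T}\Big|^2\lesssim\delta\,\frac{\sigma_*^2}{T}.
\]
\item Under Assumption~\ref{as:noise} with $p=3$ and Assumption~\ref{as:H},
\[
\nuc{\E\big[\nabla F(\that)\nabla F(\that)^\top\big]-\frac{\Sigma^*}{T}}
\lesssim\delta\,\frac{\sigma_*^2}{T}+\frac{L_H\sigma_3^3}{\eta^{1/2}\mu^{5/2}T^2}.
\]
\end{enumerate}
\end{theorem}

\noindent The proof is in \S\ref{sec:pfmain}. Two remarks relate the statement to~\cite{LMWJ}.

\begin{enumerate}[label=(\roman*)]
\item Theorem~2 of~\cite{LMWJ} works under Assumptions~\ref{as:F}--\ref{as:H} with $p=4$. It asserts that
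\begin{equation}\label{eq:orig}
\E|\nabla F(\that)|^2-\frac{\sigma_*^2}{T}\lesssim
\Big\{\frac{\ell^2\eta}{\mu}+\frac{\log T}{\eta\mu T}+\frac{\ell^2\log T}{\mu^2T}\Big\}\frac{\sigma_*^2}{T}
+\frac{L_H\sigma_4^3}{\eta^{1/2}\mu^{5/2}T^2}.
\end{equation}
For $T\ge2$ this follows from part~(b) by taking the trace. For $T=1$ the final epoch does not move, and the left side is nonpositive by~\eqref{eq:warm} below. So~\eqref{eq:orig} is recovered over its whole range.

\item Part~(b) controls every quadratic form in the gradient at once, so other error metrics need no further analysis of the iterates.
\end{enumerate}

To make the second remark concrete, let
\[
\lambda:=\lambda_{\min}(H^*),\qquad
\rho:=\frac{\ell}{\mu\sqrt n}+\frac{L}{\mu n},\qquad
h:=\frac{L_H\sigma_4}{\mu^2\sqrt n}.
\]

\begin{corollary}[Alternative metrics]\label{cor:metrics}
Let Assumptions~\ref{as:F}--\ref{as:H} hold with $p=4$. Suppose that~\eqref{eq:par} holds, that $\eta$ is within a universal factor of $\frac1L\wedge\frac1{\ell\sqrt n}$, and that $n\ge2(B\vee1)T^\flat$. Then
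\begin{align*}
\Big|\E|\that-\theta^*|^2-\frac{\Tr\big((H^*)^{-1}\Sigma^*(H^*)^{-1}\big)}{n}\Big|
&\lesssim\frac{(B+1)\rho\,\sigma_*^2+(h+h^2)\sigma_4^2}{\lambda^2n},\\
\Big|\E F(\that)-F(\theta^*)-\frac{\Tr\big((H^*)^{-1}\Sigma^*\big)}{2n}\Big|
&\lesssim\frac{(B+1)\rho\,\sigma_*^2}{\lambda n}+\frac{h\,\sigma_4^2}{\mu n}.
\end{align*}
\end{corollary}

\noindent The proof is in \S\ref{sec:pfmetrics}. Under the convention of~\cite{LMWJ} that $|\nabla F(\theta_{\rm init})|/\sigma_*$ is polynomial in $n$, we have $B=O(\log n)$. We then obtain the bounds of their Corollary~3, whose proof also takes $n\ge 2BT^\flat$.

\subsection{Asymptotic results}

Part~(a) uses only two moments and no modulus of continuity for the Hessian. It yields Theorem~4 of~\cite{LMWJ}, as we show in \S\ref{sec:pfclt}.

\begin{corollary}[Asymptotic efficiency]\label{cor:clt}
Let Assumptions~\ref{as:F} and~\ref{as:noise} hold with $p=2$, and choose the parameters by~\eqref{eq:par}. If $\eta\to0$, $\eta T\to\infty$ and $T/n\to1$, then
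\[
\sqrt n\,(\that-\theta^*)\xrightarrow{d}\mathcal N\big(0,(H^*)^{-1}\Sigma^*(H^*)^{-1}\big).
\]
\end{corollary}

\section{Future directions}\label{sec:future}

The restriction $p\le4$ in our induction serves only to accommodate the numerical constants in~\eqref{eq:par}. Letting those constants grow with $p$ is a natural route to tail bounds. It would also be interesting to know whether an accelerated version of \ROOT{} admits time-independent bounds of the same kind.

\appendix
\section*{Appendices}

Appendices~\ref{sec:related} and~\ref{sec:compare} place the argument in the literature and identify the ideas it borrows. Appendix~\ref{sec:proofs} contains the proofs, which invoke no result of~\cite{LMWJ}.

\section{Additional related work}\label{sec:related}

\paragraph{Recursive variance reduction.}
The estimator~\eqref{eq:alg} is a relative of SARAH~\cite{SARAH} and STORM~\cite{STORM}. A variant of \ROOT{} with diminishing step-sizes is studied in~\cite{Dim}. Mou et al.~\cite{MKWBJ} extend the method to fixed-point problems in Banach spaces. Jiang and Pananjady~\cite{JP} obtain instance-optimal guarantees for a different variance-reduced scheme. The last two works aim at optimality up to constant or logarithmic factors. We know of no earlier proof of~\eqref{eq:orig} simpler than the original.

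\paragraph{Tools.}
Recursions for the cross-covariance of a fast and a slow variable are familiar in two-time-scale stochastic approximation. See Konda and Tsitsiklis~\cite{KT} for the linear case, and Han, Li and Zhang~\cite{HLZ} for the nonlinear case. Lemma~\ref{lem:smooth} is the known martingale form of the $2$-smoothness of $L^p$; see~\cite{Pin,Rio,RX}. We include its proof.

\section{Comparison to the original proof}\label{sec:compare}

\paragraph{What is retained.}
The martingale $M_t$, the fast--slow decomposition, the use of restarts and the linearization at $H^*$ all come from~\cite{LMWJ}. So do the comparison with $S_T$, used there for the central limit theorem, and the telescoping identity in Step~3 below.

\paragraph{Moment bounds.}
The original proof first bounds the gradient by summing a recursion twice and bootstrapping. It feeds that bound into a second, polynomially weighted recursion for $v_t$. It then repeats both stages for fourth moments by expanding fourth powers. Lemma~\ref{lem:inv} replaces all four stages. The saving comes partly from asking for less. We let the initial error decay at the same rate as the noise, so that a single number $s$ accounts for both, and this slower decay is still enough for the restarts.

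\paragraph{The cross term.}
The original proof looks back over a window of length about $(\log T)/(\eta\mu)$. It bounds separately the martingale increment over the window and the conditional mean of $v_T$ given the earlier past, with a separate case for small $T$. Step~4 below replaces this with a one-step identity valid for all $t\ge1$.

\section{Proofs of nonasymptotic and asymptotic results}\label{sec:proofs}

Write $a:=\eta\mu$ and $\kappa:=\ell^2\eta/\mu$, so that $T\delta=\kappa T+1/a$. Under~\eqref{eq:par},
\[
a\le1,\qquad \sqrt\kappa\le\tfrac18,\qquad 24\le aT_0\le25 .
\]
Assumption~\ref{as:F} gives $|\theta_t-\theta^*|\le|g_t|/\mu$. It also shows that $I-\eta_tH_t$ and $I-\eta_tH^*$ have operator norm at most $1-\eta_t\mu$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}

We use two lemmas, proved in \S\ref{sec:pfsmooth} and \S\ref{sec:pfinv}.

\begin{lemma}[Smoothness of $L^p$]\label{lem:smooth}
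Let $p\ge2$, and let $X,Y$ be random vectors in $L^p$ with $\E[Y\mid X]=0$. Then
\[
\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2 .
\]
In particular, for $p\le4$, a sum of $t$ martingale differences, each of $L^p$ norm at most $s$, has $L^p$ norm at most $s\sqrt{3t}$.
\end{lemma}

\begin{lemma}[Time-independent bounds]\label{lem:inv}
Let Assumptions~\ref{as:F} and~\ref{as:noise} hold with $p\in[2,4]$, and let $\eta,T_0$ satisfy~\eqref{eq:par}. Run one epoch from a point $\theta_0\in L^p$ independent of its samples, and set
\[
s:=5\sigma_p+14\|g_0\|_p/\sqrt a .
\]
Then for all $t\ge0$,
\[
\|V_t\|_p\le\frac{2s}{\sqrt a},\qquad
\|D_{t+1}\|_p\le s,\qquad
\|g_t\|_p\le\frac{2.2\,s}{\sqrt{t\vee T_0}},\qquad
\|\zeta_{t+1}\|_p\le3\sqrt\kappa\,s .
\]
\end{lemma}

\paragraph{Step 1: the short epochs.}
Let $p\in[2,4]$ be any exponent for which Assumption~\ref{as:noise} holds. Let $\gamma_b$ be the $L^p$ norm of the gradient after $b$ epochs. Since $aT^\flat\ge85^2$, Lemma~\ref{lem:inv} gives
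\[
\gamma_b\le\frac{2.2}{85}\big(14\gamma_{b-1}+5\sigma_p\sqrt a\big)\le e^{-1}\gamma_{b-1}+0.13\,\sigma_p\sqrt a,
\qquad 1\le b\le B.
\]
The choice of $B$ ensures $e^{-B}\gamma_0\le e^{-1/2}\sigma_*\sqrt a$. Hence
\begin{equation}\label{eq:warm}
\gamma_B\le\Big(e^{-1/2}+\frac{0.13}{1-e^{-1}}\Big)\sigma_p\sqrt a\le\sigma_p\sqrt a .
\end{equation}
From now on we work in the final epoch, where $s\le19\sigma_p$. The two lemmas and $|W_t|\le|V_t|$ give
\begin{equation}\label{eq:all}
\begin{gathered}
\|W_t\|_p\le\|V_t\|_p\lesssim\frac{\sigma_p}{\sqrt a},\qquad
\|g_t\|_p\lesssim\frac{\sigma_p}{\sqrt{t+1}},\\
\|D_t\|_p\lesssim\sigma_p,\qquad
\|\zeta_t\|_p\lesssim\sqrt\kappa\,\sigma_p,\qquad
\|S_t\|_p\lesssim\sigma_p\sqrt t .
\end{gathered}
\end{equation}

\paragraph{Step 2: the remainder.}
Put $N:=\sum_{t=1}^T\zeta_t=M_T-S_T$ and $R:=Tg_T+S_T$. By~\eqref{eq:VW} we have $R=W_T-N$. Martingale differences are orthogonal, so~\eqref{eq:all} yields
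\[
\E|R|^2\lesssim\sigma_*^2/a+\kappa T\sigma_*^2=T\delta\sigma_*^2 .
\]
This is part~(a). For part~(b), expand the outer square of $Tg_T=R-S_T$ and use $\E[S_TS_T^\top]=T\Sigma^*$. We obtain
\begin{equation}\label{eq:split}
\nuc{T^2\E[g_Tg_T^\top]-T\Sigma^*}\le\E|R|^2+2\nuc{\E[NS_T^\top]}+2\nuc{\E[W_TS_T^\top]} .
\end{equation}

\paragraph{Step 3: the first correlation telescopes.}
Let $\Phi(\theta):=\E[(\eps_1(\theta)-\eps_1^*)\eps_1^{*\top}]$, so that $\nuc{\Phi(\theta)}\le\ell\sigma_*|\theta-\theta^*|$. We have
\[
\zeta_t=t\big(\eps_t(\theta_{t-1})-\eps_t^*\big)-(t-1)\big(\eps_t(\theta_{t-2})-\eps_t^*\big),
\]
and $\xi_t$ is independent of $\cF_{t-1}$. Therefore
\[
\E[NS_T^\top]=\sum_{t=1}^T\E[\zeta_t\eps_t^{*\top}]
=\sum_{t=1}^T\E\big[t\,\Phi(\theta_{t-1})-(t-1)\Phi(\theta_{t-2})\big]
=T\,\E\Phi(\theta_{T-1}).
\]
Since $\ell/\mu=\sqrt{\kappa/a}$, the bounds~\eqref{eq:all} give
\[
\nuc{\E[NS_T^\top]}\le\frac{T\ell\sigma_*}{\mu}\|g_{T-1}\|_2\lesssim\sigma_*^2\sqrt{\kappa T/a}\le T\delta\sigma_*^2 .
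\]

\paragraph{Step 4: the second correlation contracts.}
Let $K_t:=\E[W_tS_t^\top]$, so that $K_0=0$. By~\eqref{eq:dyn},
\[
W_t=(I-\eta_tH^*)(W_{t-1}+g_{t-1}+D_t)+\eta_t(H^*-H_t)V_t .
\]
Multiply by $S_t^\top=(S_{t-1}+\eps_t^*)^\top$ and take expectations. The vectors $W_{t-1},g_{t-1},S_{t-1}$ are $\cF_{t-1}$-measurable, while $D_t$ and $\eps_t^*$ have conditional mean zero. Thus
\[
K_t=(I-\eta_tH^*)\Big(K_{t-1}+\E[g_{t-1}S_{t-1}^\top]+\E[D_t\eps_t^{*\top}]\Big)
+\eta_t\E\big[(H^*-H_t)V_tS_t^\top\big].
\]
By~\eqref{eq:all} and the Cauchy--Schwarz inequality, the first two expectations have nuclear norm $\lesssim\sigma_*^2$. Assumption~\ref{as:H} gives $\op{H^*-H_t}\le L_H(|g_{t-1}|+|g_t|)/\mu$. By H\"older's inequality, the last term therefore has nuclear norm at most
\[
\frac{\eta L_H}{\mu}\big(\|g_{t-1}\|_3+\|g_t\|_3\big)\|V_t\|_3\|S_t\|_3\lesssim\frac{\eta L_H\sigma_3^3}{\mu\sqrt a}.
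\]
Consequently $\nuc{K_t}\le(1-\eta_t\mu)\nuc{K_{t-1}}+\beta$, where $\beta\lesssim\sigma_*^2+\eta L_H\sigma_3^3/(\mu\sqrt a)$ does not depend on $t$. The burn-in steps contribute at most $T_0\beta$, and the later steps contribute a geometric sum of at most $\beta/a$. Hence
\[
\nuc{K_T}\le\frac{26\beta}{a}\lesssim\frac{\sigma_*^2}{a}+\frac{L_H\sigma_3^3}{\mu^2\sqrt a}
\le T\delta\sigma_*^2+\frac{L_H\sigma_3^3}{\eta^{1/2}\mu^{5/2}} .
\]
Substituting the three bounds into~\eqref{eq:split} and dividing by $T^2$ proves part~(b). \qed

\subsubsection{Proof of Lemma~\ref{lem:smooth}}\label{sec:pfsmooth}

We may assume $\|X\|_p>0$. The function $x\mapsto|x|^p$ is convex and $C^2$, with Hessian at most $p(p-1)|x|^{p-2}I$. So $\varphi(u):=\E|X+uY|^p$ is convex, and it is $C^2$ by dominated convergence. The hypothesis on $Y$ gives $\varphi'(0)=0$, whence $\varphi\ge\varphi(0)>0$. H\"older's inequality gives $\varphi''\le p(p-1)\varphi^{1-2/p}\|Y\|_p^2$. Since $2/p\le1$, the function $\psi:=\varphi^{2/p}$ satisfies
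\[
\psi'(0)=0,\qquad\psi''\le\tfrac2p\,\varphi^{2/p-1}\varphi''\le2(p-1)\|Y\|_p^2 .
\]
Therefore $\psi(1)\le\psi(0)+(p-1)\|Y\|_p^2$. Iterating gives the bound for martingales. \qed

\subsubsection{Proof of Lemma~\ref{lem:inv}}\label{sec:pfinv}

We have $\zeta_{t+1}=\big(\eps_{t+1}(\theta_t)-\eps_{t+1}^*\big)+t\big(\eps_{t+1}(\theta_t)-\eps_{t+1}(\theta_{t-1})\big)$. Applying Assumption~\ref{as:noise} conditionally on $\cF_t$ gives
\begin{equation}\label{eq:zeta}
\|\zeta_{t+1}\|_p\le\frac\ell\mu\|g_t\|_p+\ell\eta\|V_t\|_p
=\sqrt\kappa\Big(\frac{\|g_t\|_p}{\sqrt a}+\sqrt a\,\|V_t\|_p\Big).
\end{equation}
The claimed bound on $g_t$ implies $\|g_t\|_p\le s\sqrt a$, because $aT_0\ge24$. By~\eqref{eq:zeta}, the claimed bounds on $g_t$ and $V_t$ therefore imply the one on $\zeta_{t+1}$. We prove by induction on $t$ that
\begin{equation}\label{eq:hyp}
\|V_t\|_p\le2s/\sqrt a\qquad\text{and}\qquad\|D_k\|_p\le s\quad\text{for }1\le k\le t,
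\end{equation}
and obtain the bound on $g_t$ along the way.

\emph{Burn-in.} For $1\le k\le T_0$ we have $D_k=\eps_k(\theta_0)$, so $\|D_k\|_p\le\sigma_p+\|g_0\|_p/(8\sqrt a)\le s$. For $t\le T_0$ we have $V_t=tg_0+M_t$, and Lemma~\ref{lem:smooth} gives
\[
\|V_t\|_p\le\frac{25}{a}\|g_0\|_p+\sqrt{\frac{75}{a}}\Big(\sigma_p+\frac{\|g_0\|_p}{8\sqrt a}\Big)\le\frac{2s}{\sqrt a}.
\]
Thus~\eqref{eq:hyp} holds for $t\le T_0$. For $t<T_0$ we also have $\|g_t\|_p=\|g_0\|_p\le s\sqrt a/14\le s/\sqrt{T_0}$.

\emph{Induction step.} Suppose that~\eqref{eq:hyp} holds at some $t\ge T_0$. Then $\|W_t\|_p\le2(1-a)s/\sqrt a$ by~\eqref{eq:dyn}, and $\|M_t\|_p\le s\sqrt{3t}$ by Lemma~\ref{lem:smooth}. Since $tg_t=W_t-M_t$ and $at\ge24$,
\[
\|g_t\|_p\le\Big(\frac2{\sqrt{24}}+\sqrt3\Big)\frac{s}{\sqrt t}\le\frac{2.2\,s}{\sqrt t}\le s\sqrt a .
\]
Now~\eqref{eq:zeta} gives $\|D_{t+1}\|_p\le\sigma_p+3\sqrt\kappa\,s\le s/5+3s/8\le s$. Finally, apply Lemma~\ref{lem:smooth} to $V_{t+1}=(W_t+g_t)+D_{t+1}$:
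\[
\|V_{t+1}\|_p^2\le\Big(\frac{2(1-a)}{\sqrt a}+\sqrt a\Big)^2s^2+3s^2
=\Big(\frac4a-1+a\Big)s^2\le\frac{4s^2}{a}.
\]
This is~\eqref{eq:hyp} at $t+1$. \qed

\subsection{Proof of Corollary~\ref{cor:metrics}}\label{sec:pfmetrics}

The hypotheses give $T\ge n/2\ge1/a$ and $\delta\lesssim\rho$. They also give $\frac1T-\frac1n=\frac{BT^\flat}{nT}\lesssim B\rho/n$. With $g:=\nabla F(\that)$, Theorem~\ref{thm:main}(b) and~\eqref{eq:all} yield
\begin{equation}\label{eq:n}
\nuc{\E[gg^\top]-\frac{\Sigma^*}{n}}\lesssim\frac{(B+1)\rho\,\sigma_*^2+h\,\sigma_4^2}{n},
\qquad\|g\|_4\lesssim\frac{\sigma_4}{\sqrt n}.
\end{equation}
Let $\Delta:=\that-\theta^*$ and $r:=g-H^*\Delta$. Assumption~\ref{as:H} gives $|r|\le L_H|\Delta|^2$. It also shows that $F(\that)-F(\theta^*)$ is within $L_H|\Delta|^3$ of $\frac12\Delta^\top H^*\Delta$. Moreover,
\[
|\Delta|\le|g|/\mu,\qquad
\Delta=(H^*)^{-1}(g-r),\qquad
\Delta^\top H^*\Delta-g^\top(H^*)^{-1}g=-r^\top\big(\Delta+(H^*)^{-1}g\big).
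\]
It follows that
\begin{align*}
\big||\Delta|^2-g^\top(H^*)^{-2}g\big|&\lesssim\frac1{\lambda^2}\Big(\frac{L_H|g|^3}{\mu^2}+\frac{L_H^2|g|^4}{\mu^4}\Big),\\
\big|F(\that)-F(\theta^*)-\tfrac12g^\top(H^*)^{-1}g\big|&\lesssim\frac{L_H|g|^3}{\mu^3}.
\end{align*}
Take expectations and apply~\eqref{eq:n}, using $\E[g^\top Ag]=\Tr(A\,\E[gg^\top])$ with $A=(H^*)^{-2}$ and $A=(H^*)^{-1}$. \qed

\subsection{Proof of Corollary~\ref{cor:clt}}\label{sec:pfclt}

Here $\delta\to0$ and $T\to\infty$. Theorem~\ref{thm:main}(a) and the classical central limit theorem for $S_T/\sqrt T$ give $\sqrt T\,\nabla F(\that)\xrightarrow{d}\mathcal N(0,\Sigma^*)$. By strong convexity, $\sqrt T(\that-\theta^*)$ is then tight. Since $\nabla F(\theta)=H^*(\theta-\theta^*)+o(|\theta-\theta^*|)$ as $\theta\to\theta^*$, and $T/n\to1$, Slutsky's lemma completes the proof. \qed

\subsection{The single-epoch bound}

The preliminary Theorem~1 of~\cite{LMWJ} was not needed above. For completeness we derive it from the same identities, with its constants $28$ and $2700$ reduced. The potential function is the one used in~\cite{LMWJ}; a convergent product takes the place of the bootstrap.

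\begin{proposition}
Let Assumptions~\ref{as:F} and~\ref{as:noise} hold with $p=2$. Let $0<\eta\le\frac1L\wedge\frac{\mu}{8\ell^2}$ and $T_0=\lceil24/(\eta\mu)\rceil$. Then a single epoch from a fixed point $\theta_0$ satisfies, for all $T\ge1$,
\[
\E|\nabla F(\theta_T)|^2\le\frac{10\,\sigma_*^2}{T}+\frac{1600\,|\nabla F(\theta_0)|^2}{\eta^2\mu^2T^2}.
\]
\end{proposition}

\begin{proof}
Let $\Psi_t:=\|V_t\|_2^2+\|M_t\|_2^2$, so that $\|g_t\|_2^2\le2\Psi_t/t^2$. Inequality~\eqref{eq:zeta} does not depend on the size of $\kappa$. With $\kappa\le1/8$ it gives
\[
2\|D_{t+1}\|_2^2\le4\sigma_*^2+\|g_t\|_2^2/a+a\|V_t\|_2^2 .
\]
For $t\le T_0$ we therefore have $\Psi_t=t^2|g_0|^2+2t\|D_1\|_2^2\le650|g_0|^2/a^2+4t\sigma_*^2$. For $t\ge T_0$, the bound $|W_t|\le(1-a)|V_t|$ and convexity give $\|W_t+g_t\|_2^2\le(1-a)\|V_t\|_2^2+\|g_t\|_2^2/a$. By orthogonality,
\[
\Psi_{t+1}=\|W_t+g_t\|_2^2+\|M_t\|_2^2+2\|D_{t+1}\|_2^2\le\Big(1+\frac4{at^2}\Big)\Psi_t+4\sigma_*^2 .
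\]
Since $\prod_{t\ge T_0}(1+\frac4{at^2})\le e^{4/23}\le1.2$, we conclude that $\Psi_T\le1.2\,(650|g_0|^2/a^2+4T\sigma_*^2)$. The claim follows from $\|g_T\|_2^2\le2\Psi_T/T^2$.
\end{proof}

\end{document}
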